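# A doubly robust test for Granger causality with nearly as many lags as observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The doubly robust Granger causality test of Hui, Liu and Song is designed for large lag orders, but its limit theory holds the lags fixed. We determine how fast they may grow. If the conditional mean is learned at rate $n^{-\kappa}$, the original statistic behaves like its oracle version up to about $n^{2\kappa}$ lags. Beyond that point it can reject a true null with probability tending to one. We remove this barrier by recentering the statistic on a short final block of the sample. The recentered process is asymptotically Gaussian, has the local power of the oracle, and is calibrated by the ordinary multiplier bootstrap. This holds for $p=o(n)$ tested lags with a fixed number of frequencies, and for $p=o(n/\log^{13}n)$ with polynomially many. The accuracy required of the estimators does not depend on $p$, and ReLU networks attain it in smooth Markov models. The order $o(n)$ cannot be improved, even for the oracle test.

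## 1 Introduction

Neural networks can be used inside classical inference when the moment condition is insensitive to first-stage errors (Chernozhukov et al., 2018; Shah and Peters, 2020; Farrell et al., 2021). Causality in the sense of Granger (1969) is a natural application. Predictive effects may be nonlinear and their delay is seldom known, so one would like to test many lags at once.

Hui, Liu and Song (2025), henceforth HLS, built such a test from a doubly robust empirical process. Their main theorem gives a Gaussian null limit when the data are geometrically $\beta$-mixing and two nuisance functions are learned faster than $n^{-1/4}$. They also treat local power and a multiplier bootstrap. Their January 2027 revision uses localized empirical-process bounds and adds a block bootstrap for misspecified dynamics. In both versions the limit is taken over a fixed index set, so the lag orders are fixed.

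Subsequent work has similar restrictions. Shi and Shah (2026) allow nonstationary data, with a fixed number of features and dependence windows of length $O(\log n)$. Tian et al. (2026) develop a kernel test for autoregressions of fixed order. Xie et al. (2027) obtain a self-normalized test under a product-rate condition in fixed dimension. With a parametric first stage, by contrast, residual portmanteau tests can use $o(n)$ lags (Hong, 1996).

Long lags create a specific difficulty. A function of $p$ lags can vary slowly even when the series is independent over time. An error of size $r$ in the conditional mean then contributes a term with mean zero but standard deviation of order $r\sqrt p$. Double robustness controls only the mean of this term.

This paper makes three contributions. First, we cancel the slowly varying term and extend the null limit, local power and bootstrap results of HLS from fixed $p$ to $p=o(n)$. No sparsity or norm condition is placed on the frequencies. Second, we verify the conditions for ReLU networks fitted on the test sample itself, at rates free of $p$. Third, we show that both lag ranges are sharp: the exponent $2\kappa$ for the original statistic, and $o(n)$ for the new one.

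Several ingredients are borrowed. Placing a correction on later observations to preserve a martingale is the idea behind forward demeaning (Arellano and Bover, 1995; Hjalmarsson, 2006). There it removes an unknown intercept, whereas here it removes the effect of an unknown function. Our centering terms are partial means (Newey, 1994). The Gaussian approximation adapts Chernozhukov et al. (2013) and Belloni and Oliveira (2018). A condition that multiplies a window length by a prediction error also appears in Shi and Shah (2026). Our construction makes that window independent of $p$.

Section 2 defines the test. Section 3 states the results, and Section 4 concludes. The assumptions and proofs are in the Appendix.

## 2 Hypotheses and test statistic

Let $\omega_t=(X_t,Y_t)$, $t\in\mathbb Z$, be strictly stationary with natural filtration $\mathcal F_t$. Its law and the lag orders $p,q$ may depend on $n$. Put $d=\max(p,q)$ and

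$$Z_t=(Y_{t-1},\dots,Y_{t-q})^\top,\qquad U_t(\nu)=\exp\Big(i\sum_{j=1}^p\nu_jX_{t-j}\Big).$$

Let $m(Z_t)=\mathbb E(Y_t|Z_t)$, $\phi(\nu|Z_t)=\mathbb E(U_t(\nu)|Z_t)$ and $\varepsilon_t=Y_t-m(Z_t)$. The null hypothesis of HLS, combined with their martingale difference assumption, is

$$\mathrm H_0:\quad \mathbb E(\varepsilon_t|\mathcal F_{t-1})=0\quad\text{a.s.}$$

For a frequency $w=(\mu,\nu)\in\mathbb R^{q+p}$, their oracle process is

$$S_n(w)=\frac1{\sqrt n}\sum_{t=1}^nD_t(w),\qquad D_t(w)=\varepsilon_te^{i\mu^\top Z_t}\{U_t(\nu)-\phi(\nu|Z_t)\}.\tag{1}$$

Their *plug-in process* replaces $m$ and $\phi$ by estimators.

To recenter it, choose a gap $b$ that exceeds $q$ by the mixing time, and define the remote history $H_t=(\omega_{t-b},\dots,\omega_{t-b-d+1})$. Under the Markov assumption of HLS,

$$\mathbb E\{U_t(\nu)|Z_t,\mathcal F_{t-b}\}=h(\nu|Z_t,H_t)$$

for some function $h$. The factor of $U_t(\nu)$ with lags $j\ge b$ is a known function of $H_t$. An estimator $\widehat h$ therefore needs to regress only the factor with lags $j<b$.

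Choose $k\le n$, put $g=n/k$, and form the blocks

$$I_0=\{1-k,\dots,0\},\qquad I_1=\{1,\dots,n\},\qquad I_2=\{n+1,\dots,n+k\}.$$

For $j=0,1$ let $\widehat\phi_j(\nu|z)=|I_j|^{-1}\sum_{s\in I_j}\widehat h(\nu|z,H_s)$. Define the instruments

$$\widehat\psi_t(w)=e^{i\mu^\top Z_t}\times\begin{cases}U_t(\nu)-\widehat\phi_0(\nu|Z_t),&t\in I_1,\\ g\{\widehat\phi_0(\nu|Z_t)-\widehat\phi_1(\nu|Z_t)\},&t\in I_2,\end{cases}\tag{2}$$

and the *recentered process*

$$\widehat S_n(w)=\frac1{\sqrt n}\sum_{t=1}^{n+k}\widehat D_t(w),\qquad \widehat D_t(w)=\{Y_t-\widehat m(Z_t)\}\widehat\psi_t(w).\tag{3}$$

The function $n(\widehat\phi_1-\widehat\phi_0)$ measures the slow imbalance that the instrument accumulates on $I_1$. The final block supplies the opposite imbalance. If $g\to\infty$ and $d+b=o(n)$, the statistic uses $n(1+o(1))$ observations. If $\widehat h$ ignores $H_t$, the terms on $I_2$ vanish and (3) is the plug-in process.

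Fix frequencies $w_1,\dots,w_L$, which may depend on $n$. We identify a process with the vector in $\mathbb R^{2L}$ of its real and imaginary parts at these points. The Kolmogorov–Smirnov statistic is $\mathrm{KS}_n=\|\widehat S_n\|_\infty$.

**Algorithm 1.**

- **Step 1.** Fit $\widehat m$.
- **Step 2.** Fit $\widehat h(\nu_l|\cdot)$ for $l\le L$ and compute $\widehat\phi_0,\widehat\phi_1$.
- **Step 3.** Compute $\mathrm{KS}_n$ from (2) and (3).
- **Step 4.** With independent standard normal $\xi_t$, let $\widehat S_n^*=n^{-1/2}\sum_t\xi_t\widehat D_t$ and $\mathrm{KS}_n^*=\|\widehat S_n^*\|_\infty$. Compute $p_n^*=\mathbb P^*(\mathrm{KS}_n^*\ge\mathrm{KS}_n)$, where $\mathbb P^*$ conditions on the data.
- **Step 5.** Reject when $p_n^*<\alpha$.

## 3 Theory

Write $\lambda=\log(4L)$, $\tau=\log n$ and $\bar d=d+b$. Let $r_m,r_h$ be the root mean squared errors of the estimators and $V$ their complexity, as defined in Appendix A. For estimators trained on an earlier sample, $V\le2\lambda$ whatever the algorithm. The growth conditions are

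$$g^4\,\bar d\,\lambda^{13}=o(n),\tag{4}$$

$$R_n:=\sqrt n\,r_mr_h+\sqrt{bV}\,r_m+\sqrt V\,r_h+V\sqrt{b/n}=o\{(\lambda\tau)^{-3}\}.\tag{5}$$

The number of tested lags $p$ appears in (4) only.

### 3.1 Convergence rates of deep neural networks

We first show that (5) is attainable for every $p$. Assumption 6 describes a Markov process of fixed order $d_0$ whose transition density has $\gamma_0>(q+2d_0)/2$ derivatives.

**Lemma 1.** *Suppose Assumption 6 holds, $L\le n^C$, $g\le\tau$ and $b=\lceil\tau^2\rceil$. Put $\kappa=\gamma_0/(2\gamma_0+q+2d_0)>1/4$. There are least squares ReLU network estimators, fitted on $I_1$, for which Assumptions 1–3 hold for large $n$ with*

$$r_m=r_h=n^{-\kappa}\tau^3,\qquad V=O(n^{1-2\kappa}\tau^3),$$

*for all $p\ge d_0$ and all frequencies. In particular, (5) holds.*

### 3.2 Asymptotic null distributions

Let $G\in\mathbb R^{2L}$ be a centered Gaussian vector with the same covariance matrix $\Sigma$ as $D_t$. The following is our main result.

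**Theorem 1.** *Suppose Assumptions 1–4 hold. Then, under $\mathrm H_0$,*

$$\|\widehat S_n-S_n\|_\infty=o_p(1/\lambda).$$

*If Assumption 5 also holds, then*

$$\sup_x\big|\mathbb P(\mathrm{KS}_n\le x)-\mathbb P(\|G\|_\infty\le x)\big|\to0.$$

In the setting of Lemma 1, let $g\to\infty$ sufficiently slowly. Then the only growth condition left is $p\lambda^{13}=o(n)$. This is $p=o(n)$ for fixed $L$, and it follows from $p=o(n/\log^{13}n)$ for polynomial $L$.

Weak convergence over a continuum of frequencies also extends to growing lags. Write $W_t=(Z_t^\top,X_{t-1},\dots,X_{t-p})^\top$.

**Corollary 1.** *Let $\Theta$ be a cube of fixed dimension and let $w=A_n\theta$, where $\|A_n\|\le n^C$ and every moment of $A_n^\top W_t$ is bounded in $n$. Suppose that $\widehat h$ is $n^C$-Lipschitz in $\nu$, that Assumptions 1–4 hold on every grid in $\Theta$ of polynomial size, and that the covariance kernel of the real and imaginary parts of $D_t(A_n\theta)$ converges pointwise. Then, under $\mathrm H_0$, $\widehat S_n(A_n\cdot)$ converges weakly in $C(\Theta)$ to the centered Gaussian process with the limiting kernel.*

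Fixed lags and $A_n=I$ give the conclusion of the main theorem of HLS. Theorem 1 also applies to their unmodified statistic, in a smaller range of lags.

**Corollary 2.** *Suppose the series is geometrically $\beta$-mixing uniformly in $n$, Assumptions 1(ii) and 5 hold, and $L\le n^C$. Take $g=1$, $b=d+\lceil\tau^2\rceil$, $h=\phi$ and $\widehat h=\widehat\phi$. Let Assumption 3 hold with $V=O(\tau)$, $r_m=n^{-\kappa}$ and $r_h=n^{-\kappa'}$, where $\kappa+\kappa'>1/2$. If $d\le n^{2\kappa-\epsilon}$ for some $\epsilon>0$, then Theorems 1, 3 and 4 apply to the plug-in process.*

### 3.3 Consistency and asymptotic local power

Let $\vartheta(w)=\mathbb E\{\varepsilon_te^{i\mu^\top Z_t}U_t(\nu)\}$. A strong effect at lag $p$ makes the mixing time at least of order $p$. The next result therefore does not require the mixing time to be smaller than $b$.

**Theorem 2.** *Suppose Assumptions 1(ii) and 3(i)–(ii) hold, and $\beta(\ell)\le n^{-2}$. Whether or not $\mathrm H_0$ holds,*

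$$\|n^{-1/2}\widehat S_n-\vartheta\|_\infty=O_p(a_n),\qquad a_n=g\Big(r_m+\sqrt{\{(d+\ell)\lambda+(q+\ell)V\}/n}\Big).$$

For local power, let $\mathbb P$ satisfy $\mathrm H_0$. Consider laws $\mathbb P_1$ of the sample such that, under $\mathbb P$,

$$\mathrm H_{1n}:\quad\log\frac{d\mathbb P_1}{d\mathbb P}=\frac1{\sqrt n}\sum_{t=1}^nu_t-\frac12\mathbb Eu_t^2+o_p(1).$$

Here $u_t=u(\omega_{t-d},\dots,\omega_t)$ is a martingale difference with $\mathbb Eu_t^8\le C$. Put $Q=\mathbb E(D_tu_t)$.

**Theorem 3.** *Suppose $\mathbb P$ satisfies Assumptions 1–5. Then, under $\mathrm H_{1n}$, $\|\widehat S_n-S_n\|_\infty=o_p(1/\lambda)$ and*

$$\sup_x\big|\mathbb P_1(\mathrm{KS}_n\le x)-\mathbb P(\|G+Q\|_\infty\le x)\big|\to0.$$

For example, suppose $\varepsilon_t$ is conditionally $N(0,1)$ and only $o(n)$ observations lie outside $I_1$. Let $\mathbb P_1$ add $n^{-1/2}\Delta(W_t)$ to the conditional mean of $Y_t$, with $\Delta$ bounded. Leave unchanged the law of the first $d$ observations and the law of $X_t$ given $Y_t$ and the past. Lemma 2(b) gives $\mathrm H_{1n}$ with $u_t=\varepsilon_t\Delta(W_t)$. If $\mathbb E(\Delta|Z_t)=0$, then $Q(w)=\mathbb E\{\Delta(W_t)e^{iw^\top W_t}\}$, which is the shift obtained by HLS for fixed lags.

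### 3.4 Bootstrap

The scores may be dependent over $p$ periods, but independent multipliers still suffice.

**Theorem 4.** *Suppose Assumptions 1–5 hold. Under $\mathrm H_0$, and under $\mathrm H_{1n}$,*

$$\sup_x\big|\mathbb P^*(\mathrm{KS}_n^*\le x)-\mathbb P(\|G\|_\infty\le x)\big|=o_p(1).$$

*The rejection probability tends to $\alpha$ under $\mathrm H_0$. Under $\mathrm H_{1n}$ it equals $\mathbb P(\|G+Q\|_\infty>c_\alpha)+o(1)$, where $c_\alpha$ is the $1-\alpha$ quantile of $\|G\|_\infty$. Under the assumptions of Theorem 2 alone, it tends to one if $\|\vartheta\|_\infty/a_n\to\infty$.*

### 3.5 Sharpness of the lag conditions

The *oracle test* is Algorithm 1 applied to the scores $D_t$ in (1).

**Theorem 5.**

*(i) Let $q\le p=o(n)$, $r\to0$ and $pr^2\to\infty$. There are an i.i.d. Gaussian null, a single frequency and a nonrandom $\widehat m$ with $\sup|\widehat m-m|\le r$ for which the plug-in test, using the true $\phi$, rejects with probability tending to one. If $q=p$, so does the recentered test using the true $h$.*

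*(ii) Let $q=1$ and $\liminf p/n>0$. There are an i.i.d. Gaussian null, a single frequency satisfying Assumption 5 and a level $\alpha$ for which the rejection probability of the oracle test does not tend to $\alpha$.*

Part (i) shows that the exponent $2\kappa$ in Corollary 2 is exact. It also shows that the restriction on $q$ imposed by the second term of (5) is needed, up to logarithms, when $V=O(\tau)$. Part (ii) shows that $p=o(n)$ cannot be relaxed even when the nuisance functions are known.

## 4 Conclusion

With first-stage rates near $n^{-1/4}$, the plug-in test tolerates about $\sqrt n$ lags. Recentering raises this to $o(n)$, the full range of the oracle test, with no loss of local power.

The recentered test requires a regression on more covariates than $\phi$ does. Fitting on the test sample requires a complexity bound, which the 2025 statement of HLS does not list. Theorem 5 concerns these particular statistics and is not a lower bound for all tests. We have not optimized the powers of the logarithms, and we do not study misspecified dynamics or finite-sample performance.

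## References

Arellano, M., Bover, O. (1995). Another look at the instrumental variable estimation of error-components models. *J. Econometrics* 68, 29–51.

Belloni, A., Oliveira, R. I. (2018). A high dimensional central limit theorem for martingales, with applications to context tree models. arXiv:1809.02741.

Bercu, B., Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* 18, 1848–1869.

Chen, L. H. Y., Shao, Q.-M. (2004). Normal approximation under local dependence. *Ann. Probab.* 32, 1985–2028.

Chernozhukov, V., Chetverikov, D., Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41, 2786–2819.

Chernozhukov, V., Chetverikov, D., Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45, 2309–2352.

Chernozhukov, V., et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21, C1–C68.

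Dümbgen, L., van de Geer, S., Veraar, M., Wellner, J. (2010). Nemirovski's inequalities revisited. *Amer. Math. Monthly* 117, 138–160.

Farrell, M. H., Liang, T., Misra, S. (2021). Deep neural networks for estimation and inference. *Econometrica* 89, 181–213.

Granger, C. W. J. (1969). Investigating causal relations by econometric models and cross-spectral methods. *Econometrica* 37, 424–438.

Hjalmarsson, E. (2006). Predictive regressions with panel data. International Finance Discussion Paper 869.

Hong, Y. (1996). Consistent testing for serial correlation of unknown form. *Econometrica* 64, 837–864.

Hui, Y., Liu, C., Song, X. (2025). Deep learning based doubly robust test for Granger causality. arXiv:2509.15798, revised January 2027.

Newey, W. K. (1994). Kernel estimation of partial means and a general variance estimator. *Econometric Theory* 10, 233–253.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48, 1875–1897.

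Shah, R. D., Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48, 1514–1538.

Shi, J., Shah, R. D. (2026). Conditional independence testing in time series. arXiv:2609.20772.

Tian, Y., Waterbury, A., Düker, M.-C. (2026). RKHS-based inference for nonlinear Granger causality via conditional centering. arXiv:2609.22007.

Xie, P., Zhang, Y., Yang, Y., Shao, X. (2027). Self-normalized conditional independence testing for time series with conditional generators. arXiv:2612.49051.

# Appendix

Constants $c,C$ do not depend on $n$. We write $\mathbb E_t=\mathbb E(\cdot|\mathcal F_t)$. The law of $Z_t$ is $\pi$, and $\|\cdot\|_\pi$ and $\|\cdot\|_2$ are the norms of $L^2(\pi)$ and $L^2(\mathbb P)$. The coefficient $\beta(\ell)$ is the $\beta$-mixing coefficient between $\mathcal F_0$ and $\sigma(\omega_s:s\ge\ell)$.

## A Assumptions

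The numbers $r_m,r_h\ge n^{-1/2}$ and $V$ are nonrandom.

**Assumption 1.** (i) There is an integer $\ell\ge1$ with $\beta(\ell)\le n^{-2}$ and $b\ge q+\ell$. (ii) $\mathbb E\exp(Y_t^2/C)\le2$.

**Assumption 2.** There is a function $h$ with $|h|\le1$ such that

$$e_t=\max_{l\le L}\big|\mathbb E\{U_t(\nu_l)|Z_t,\mathcal F_{t-b}\}-h(\nu_l|Z_t,H_t)\big|$$

satisfies $\mathbb Ee_t^2=O(r_h^2)$.

For a Markov process of order at most $d$, this holds with $e_t=0$. If $b\ge d+\ell$, it holds with $h=\phi$ and no Markov property. Indeed, the laws of $W_t$ given $(Z_t,\mathcal F_{t-b})$ and given $Z_t$ are then at expected total variation distance at most $2\beta(\ell)$.

**Assumption 3.**

(i) $|\widehat m|\le\tau$ and $|\widehat h|\le1$. There is an $\mathcal F_{-b}$-measurable list $\mathcal N$ of pairs of functions with the same bounds and $\log(4L|\mathcal N|)\le V$. With probability tending to one, each pair $(\widehat m,\widehat h(\nu_l|\cdot))$ is within $1/n$ in supremum norm of a member of $\mathcal N$.

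(ii) $\|\widehat m-m\|_\pi^2+n^{-1}\sum_{t=1}^{n+k}(\widehat m-m)^2(Z_t)=O_p(r_m^2)$.

(iii) For $j=0,1$, $\ \max_l|I_j|^{-1}\sum_{s\in I_j}\|(\widehat h-h)(\nu_l|\cdot,H_s)\|_\pi^2=O_p(r_h^2)$.

For estimators trained before time $-b$, the list consists of the $L$ fitted pairs. For estimators trained on the test sample, it is a net of the model class.

**Assumption 4.** $1\le g\le\tau$, and (4) and (5) hold.

**Assumption 5.** $\max_l\mathbb E|D_t(w_l)|^2\ge c>0$.

**Assumption 6** (used only in Lemma 1). The law of the process and $q$ are fixed. The process takes values in $[0,1]^2$ and is Markov of order $d_0$. Its transition density is positive and $\gamma_0$ times continuously differentiable on the closed cube, where $\gamma_0>(q+2d_0)/2$ is an integer.

## B Proofs of lemmas

### B.1 Maximal inequalities

**Lemma 2.**

*(a) Martingale differences $T_t\in\mathbb C^J$ satisfy $\mathbb E\|\sum_tT_t\|_\infty^2\le C\log(2J)\sum_t\mathbb E\|T_t\|_\infty^2$.*

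*(b) Let $\beta(\ell)\le n^{-2}$, $\zeta_t=(\omega_{t-a},\dots,\omega_t)$ and $\mathbb EF(\zeta_t)^4\le C$. Write $\bar f$ for the integral of $f$ against the law of $\zeta_t$. Then*

$$\Big\|\sup_{|f|\le F}|\mathbb E_{t-a-\ell}f(\zeta_t)-\bar f|\Big\|_2\le Cn^{-1/2}.\tag{B.1}$$

*For $\mathcal F_0$-measurable functions $f_1,\dots,f_J$ bounded by $F$, and $N\le n$,*

$$\Big\|\max_j\Big|\frac1N\sum_{t=1}^Nf_j(\zeta_t)-\bar f_j\Big|\Big\|_2\le C\sqrt{(a+\ell)\log(2J)/N}.\tag{B.2}$$

*(c) Let $V\ge1$, let $a\ge1$ be an integer, and let $\theta>0$ be nonrandom. Simultaneously over at most $e^V$ adapted square-integrable sequences $(f_t)$,*

$$\Big|\sum_t(f_t-\mathbb E_{t-a}f_t)\Big|\le\theta\sum_t\big(|f_t|^2+\mathbb E_{t-a}|f_t|^2\big)+O_p(aV/\theta).\tag{B.3}$$

*If $|f_t|\le K$, then also*

$$\sum_t|f_t|^2\le3\sum_t\mathbb E_{t-a}|f_t|^2+O_p(K^2aV).\tag{B.4}$$

*Proof.* (a) Treat real and imaginary parts as coordinates and take $r=\max(2,\log 2J)$, so that $\|x\|_\infty\le\|x\|_r\le e\|x\|_\infty$. Iterate Nemirovski's inequality

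$$\|x+y\|_r^2\le\|x\|_r^2+\langle\nabla\|x\|_r^2,y\rangle+(r-1)\|y\|_r^2$$

(Dümbgen et al., 2010). The linear terms have mean zero.

(b) Put $A=a+\ell$. Let $\rho$ be the total variation distance between the law of $\zeta_t$ given $\mathcal F_{t-A}$ and its marginal law. Then $\mathbb E\rho^2\le\mathbb E\rho\le n^{-2}$. By Cauchy–Schwarz, the square of the supremum in (B.1) is at most $2\rho(\mathbb E_{t-A}F^2+\mathbb EF^2)$, whose mean is at most $C/n$.

For (B.2) we may assume $A\le N$. The first $A$ terms contribute at most $CA/N$. In the other terms, (B.1) lets us replace $\bar f_j$ by $\mathbb E_{t-A}f_j(\zeta_t)$. Each residue class modulo $A$ then consists of at most $2N/A$ martingale differences. Apply (a) to each class and add the bounds.

(c) For real $x$ we have $e^{x-x^2/2}\le1+x+x^2/2$, as in Bercu and Touati (2008). For a real sequence put

$$T_r=\sum_{t\equiv r\ (\mathrm{mod}\ a)}\Big\{\theta(f_t-\mathbb E_{t-a}f_t)-\frac{\theta^2}2(f_t^2+\mathbb E_{t-a}f_t^2)\Big\}.$$

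Successive conditioning gives $\mathbb Ee^{T_r}\le1$, and convexity gives $\mathbb E\exp(a^{-1}\sum_rT_r)\le1$. With probability at least $1-4e^{-x}$, therefore, $\sum_rT_r\le a(V+x)$ for both signs of the real and imaginary parts of every sequence. This proves (B.3). Applying it to $|f_t|^2$ with $\theta=1/(2K^2)$ gives (B.4). ∎

### B.2 Gaussian approximation

**Lemma 3.** *Suppose Assumption 1(i) holds. Let $T_t=T(\omega_{t-d},\dots,\omega_t)\in\mathbb R^J$ be martingale differences with covariance $\Omega$, $\mathbb E\|T_t\|_\infty^8\le C$ and $\log(2J)\le C\lambda$. Let $G_T\sim N(0,\Omega)$. If $f$ is bounded and $\sum|\partial_{ij}f|+\sum|\partial_{ijk}f|\le K$, then*

$$\Big|\mathbb Ef\Big(n^{-1/2}\sum_{t=1}^nT_t\Big)-\mathbb Ef(G_T)\Big|\le CK\sqrt{\bar d\lambda^3/n}.$$

*Proof.* Put $M_t=n^{-1/2}\sum_{1\le s\le t}T_s$ and $f_t(x)=\mathbb Ef(x+\sqrt{1-t/n}\,G_T)$. Then $f_{t-1}(x)=\mathbb Ef_t(x+n^{-1/2}G_T)$. Taylor's formula, the martingale property and $\mathbb E\|G_T\|_\infty^3\le C\lambda^{3/2}$ give

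$$\mathbb Ef_t(M_t)-\mathbb Ef_{t-1}(M_{t-1})=\frac1{2n}\mathbb E\langle\nabla^2f_t(M_{t-1}),T_tT_t^\top-\Omega\rangle+O\{K(\lambda/n)^{3/2}\}.$$

By Lemma 2(a) and Cauchy–Schwarz, replacing $M_{t-1}$ by $M_{t-\bar d}$ changes the last expectation by at most $CK\sqrt{\bar d\lambda/n}$. After this replacement, conditioning on $\mathcal F_{t-\bar d}$ and (B.1) bound it by $CKn^{-1/2}$. Sum over $t$. ∎

**Lemma 4.** *Under Assumption 5, if $\epsilon\lambda\to0$, then $\sup_x\mathbb P(|\,\|G\|_\infty-x|\le\epsilon)\to0$.*

*Proof.* Fix $x_0>0$ and $A>1$. Assumption 5 gives $\mathbb P(\|G\|_\infty\le x_0)\le Cx_0$. The coordinates with standard deviation below $\sigma=x_0/\sqrt{2A\lambda}$ exceed $x_0$ in modulus with total probability at most $4Le^{-A\lambda}\le e^{1-A}$.

Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1) states that the maximum of $J$ centered jointly Gaussian variables, with standard deviations at least $\sigma$, lies in a given interval of length $\epsilon$ with probability at most $C\epsilon\sqrt{\log 2J}/\sigma$. Apply it to the remaining coordinates and their negatives. The supremum is then at most $Cx_0+e^{1-A}+C\epsilon\lambda\sqrt A/x_0$. Let $n\to\infty$, then $A\to\infty$ and $x_0\to0$. ∎

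### B.3 Proof of Lemma 1

The transition density is bounded below, so Doeblin's condition gives geometric mixing. Assumptions 1 and 2 follow.

*Smoothness.* Let $H_t^0$ be the first $d_0$ entries of $H_t$, and put $x_t=(Z_t,H_t^0)$. Factor $U_t(\nu)=A_tB_t$, where $A_t$ contains the lags $j<b$. By the Markov property, $h=B_t\,a_\nu(x_t)$ with $a_\nu(x)=\mathbb E(A_t|x_t=x)$.

Write $a_\nu=N_\nu/N_0$. Here $N_\nu(x)$ is the integral of $A_t$ times the transition densities at times $t-b+1,\dots,t-1$, over all variables other than $x$. At most $q+d_0$ of these densities involve $x$, and $A_t$ does not. Each derivative of the transition density of order at most $\gamma_0$ is bounded by a constant times that density. Hence $|\partial^jN_\nu|\le CN_0$ for $|j|\le\gamma_0$, including when $\nu=0$. The quotient rule bounds the $C^{\gamma_0}$ norm of $a_\nu$ uniformly in $\nu$, $b$ and $p$.

The density of $(Y_t,Z_t)$ is an integral of $q+1$ transition densities, so it is positive and $C^{\gamma_0}$. Thus $m$ is $C^{\gamma_0}$ as well.

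*Estimation.* By Schmidt-Hieber (2020, Theorem 5 and Lemma 5), there is a class of sparse ReLU networks that approximates a fixed $C^{\gamma_0}$ ball on $[0,1]^{q+2d_0}$ uniformly within $Cn^{-\kappa}$, and that has a $1/n$-net of log-cardinality $O(n^{1-2\kappa}\tau^3)$. Use this net for the real and imaginary parts, and project the output onto the unit disc. Call the resulting class $\mathcal A$.

Let $\widehat a_\nu$ minimize $\sum_{t\in I_1}|A_t-a(x_t)|^2$ over $\mathcal A$, and put $\widehat h=B_t\widehat a_\nu$. Fit $\widehat m$ in the same way, with real networks on $[0,1]^q$. Assumption 3(i) holds with $V\asymp n^{1-2\kappa}\tau^3$.

For $a\in\mathcal A$ and $\nu=\nu_l$, put

$$f_t=|A_t-a(x_t)|^2-|A_t-a_\nu(x_t)|^2,\qquad \mathcal E(a)=\mathbb E|(a-a_\nu)(x_t)|^2.$$

Then $|f_t|\le4$, $\mathbb Ef_t=\mathcal E(a)$ and $\mathbb Ef_t^2\le16\mathcal E(a)$. By mixing, conditional moments at lag $3b$ differ from unconditional ones by $O_p(1/n)$ in total, uniformly in $a$ and $l$. So (B.4) and (B.3) with $\theta=1/128$ give

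$$\Big|\sum_{t\in I_1}f_t-n\mathcal E(a)\Big|\le\frac n2\mathcal E(a)+O_p(bV).$$

It follows that $\max_l\mathcal E(\widehat a_{\nu_l})=O_p(n^{-2\kappa}+bV/n)$. The same argument applies to $\widehat m$, and (B.4) bounds its empirical error. This gives Assumption 3(ii).

Finally, $\|(a-a_\nu)(\cdot,H_s^0)\|_\pi^2$ has mean at most $\mathcal E(a)+4n^{-2}$, because $Z_s$ and $H_s^0$ are $\ell$ periods apart. By (B.4) and $|I_j|\ge n/\tau$, the quantity in Assumption 3(iii) is $O_p(\tau bV/n)=O_p(n^{-2\kappa}\tau^6)$. Every term of $R_n$ is at most $n^{1/2-2\kappa}$ times a power of $\tau$, which proves (5). ∎

## C Main proofs

### C.1 Proof of Theorem 1

We prove the first assertion together with a bound needed for the bootstrap. Setting $D_t=0$ on $I_2$, it reads

$$\max_l\frac1n\sum_{t=1}^{n+k}|\widehat D_t(w_l)-D_t(w_l)|^2=o_p(\lambda^{-3}).\tag{C.1}$$

**Step 1: reductions.** By Assumption 1(ii) and Jensen's inequality, $m(Z_t)$ and $\varepsilon_t$ are sub-Gaussian, and

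$$\max_t(\varepsilon_t^2+\mathbb E_{t-1}\varepsilon_t^2)=O_p(\tau).\tag{C.2}$$

Let $m^c$ be $m$ clipped to $[-\tau,\tau]$. With probability tending to one, $m^c(Z_t)=m(Z_t)$ throughout the sample.

Replacing each estimated pair by its neighbor $(m',h')\in\mathcal N$ changes the scores by $O_p(\tau^2/n)$ uniformly, which is negligible. Below, conditional expectations are computed for a fixed entry of the list. The resulting inequalities hold for all entries and frequencies simultaneously. We then substitute the selected entries and use Assumption 3(ii)–(iii). All bounds are uniform in $l$.

Put $\delta=m^c-m'$. Let $\phi_j',\psi_t'$ be the partial means and instruments formed from $h'$, and let $\phi_j^\circ,\psi_t^\circ$ be those formed from $h$. Let $\psi_t$ be the oracle instrument, extended by zero to $I_2$. All three instruments are $\mathcal F_{t-1}$-measurable and bounded by $2g$. The difference of scores is

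$$\delta(Z_t)\psi_t'+\varepsilon_t(\psi_t'-\psi_t^\circ)+\varepsilon_t(\psi_t^\circ-\psi_t).\tag{C.3}$$

Every partial mean used at time $t$ is an $\mathcal F_{t-b}$-measurable function. Let $\rho_t$ be the total variation distance between $\pi$ and the law of $Z_t$ given $\mathcal F_{t-b}$. For any $\mathcal F_{t-b}$-measurable function $f$,

$$\Big|\mathbb E_{t-b}f(Z_t)-\int f\,d\pi\Big|\le2\rho_t\sup|f|,\qquad\text{and}\quad\sum_t\rho_t=O_p(1/n).\tag{C.4}$$

**Step 2: the error in $m$.** Let $f_t=\delta(Z_t)\psi_t'$. Assumption 3(ii) and (C.4) give

$$\sum_t(|f_t|^2+\mathbb E_{t-b}|f_t|^2)=O_p(\tau^2nr_m^2).\tag{C.5}$$

By (B.3) with $a=b$ and $\theta=\sqrt{bV}/(\tau\sqrt n\,r_m)$,

$$\sum_t(f_t-\mathbb E_{t-b}f_t)=O_p(\tau\sqrt{nbV}\,r_m).$$

It remains to sum the conditional means. Put $\Gamma(f)=\int\delta(z)e^{i\mu^\top z}f(z)\,\pi(dz)$. On $I_1$, condition first on $(Z_t,\mathcal F_{t-b})$. This replaces $U_t$ by $h(\nu|Z_t,H_t)$ at a total cost of at most

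$$\Big(\sum_t\mathbb E_{t-b}\delta(Z_t)^2\Big)^{1/2}\Big(\sum_t\mathbb E_{t-b}e_t^2\Big)^{1/2}=O_p(nr_mr_h).$$

Next apply (C.4), at a total cost $O_p(\tau^2/n)$. Block $I_1$ contributes $n\Gamma(\phi_1^\circ-\phi_0')$, and block $I_2$ contributes $kg\,\Gamma(\phi_0'-\phi_1')$. Since $kg=n$,

$$\sum_t\mathbb E_{t-b}f_t=n\Gamma(\phi_1^\circ-\phi_1')+O_p(nr_mr_h).$$

This is the cancellation for which (2) was designed: $\phi_1^\circ$ and $\phi_1'$ average over the same remote histories. Jensen's inequality and Assumption 3(iii) give

$$\|\phi_j'-\phi_j^\circ\|_\pi=O_p(r_h),\qquad j=0,1.\tag{C.6}$$

Thus $n\Gamma(\phi_1^\circ-\phi_1')=O_p(nr_mr_h)$, and $n^{-1/2}\sum_tf_t=O_p(\tau R_n)$. No restriction on $p$ has been used.

**Step 3: the error in $h$.** The difference $\psi_t'-\psi_t^\circ$ is an $\mathcal F_{t-b}$-measurable function of $Z_t$, bounded by $4\tau$. By (C.4), (C.6) and (B.4),

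$$\sum_t|\psi_t'-\psi_t^\circ|^2=O_p\{\tau^2(nr_h^2+bV)\}=O_p(\tau^2nR_n^2/V).$$

By (C.2), the martingale differences $f_t=\varepsilon_t(\psi_t'-\psi_t^\circ)$ satisfy

$$\sum_t(|f_t|^2+\mathbb E_{t-1}|f_t|^2)=O_p(\tau^3nR_n^2/V).\tag{C.7}$$

Apply (B.3) with $a=1$ and $\theta=V/(\tau^{3/2}\sqrt nR_n)$. It gives $n^{-1/2}\sum_tf_t=O_p(\tau^{3/2}R_n)$.

**Step 4: the cost of recentering.** Let $\bar h(\nu|z)=\mathbb Eh(\nu|z,H_t)$. For each $z$, (B.2) gives

$$\mathbb E\max_l|(\phi_j^\circ-\bar h)(\nu_l|z)|^2\le C\bar d\lambda/k.$$

Let $\rho(Z_t)$ be the total variation distance between the law of $H_t$ given $Z_t$ and its marginal law. Its mean is at most $n^{-2}$. The tower property gives

$$\max_l|(\bar h-\phi)(\nu_l|Z_t)|\le\mathbb E(e_t|Z_t)+2\rho(Z_t).$$

Consequently,

$$\mathbb E\int\max_l|\phi_j^\circ-\phi|^2\,d\pi\le C(\bar d\lambda/k+r_h^2).$$

Put $\bar\psi_t=\max_l|\psi_t^\circ-\psi_t|$, which is at most $2g$. Using (C.4), $\mathbb E\rho_t\le n^{-2}$ and $n+kg^2\le2ng$, we obtain

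$$\frac1n\sum_t\mathbb E\bar\psi_t^2\le C\eta^2,\qquad\eta^2=g^2\bar d\lambda/n+gr_h^2.$$

Conditions (4) and (5) imply $g\eta=o(\lambda^{-3})$. By Cauchy–Schwarz,

$$\frac1n\sum_t\mathbb E\varepsilon_t^2\bar\psi_t^2\le\frac{2g}n\sum_t\|\varepsilon_t^2\|_2\|\bar\psi_t\|_2\le Cg\eta=o(\lambda^{-3}).\tag{C.8}$$

Lemma 2(a) now gives $\max_l|n^{-1/2}\sum_t\varepsilon_t(\psi_t^\circ-\psi_t)|=o_p(1/\lambda)$.

Steps 2–4 and (5) prove the first assertion. Bounds (C.5), (C.7) and (C.8), applied to (C.3), prove (C.1).

**Step 5: the limit law.** By (4), we may choose $\epsilon$ with $\epsilon\lambda\to0$ and $(\epsilon\lambda)^{-3}\sqrt{\bar d\lambda^{13}/n}\to0$. Define

$$F_\epsilon(y)=\frac\epsilon\lambda\log\sum_{j=1}^{2L}\big(e^{\lambda y_j/\epsilon}+e^{-\lambda y_j/\epsilon}\big),\qquad f_x(y)=\chi\Big(\frac{F_\epsilon(y)-x}\epsilon\Big).$$

Here $\chi$ is a fixed smooth nonincreasing function, equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. Since $0\le F_\epsilon(y)-\|y\|_\infty\le\epsilon$,

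$$\mathbf 1(\|y\|_\infty\le x)\le f_x(y)\le\mathbf 1(\|y\|_\infty\le x+2\epsilon).\tag{C.9}$$

For $j\le3$, the absolute values of the derivatives of $f_x$ of order $j$ sum to at most $C\lambda^{j-1}/\epsilon^j$, by direct differentiation (see Chernozhukov et al., 2013, Appendix A). Lemma 3 with $K=C\lambda^2/\epsilon^3$ gives $\sup_x|\mathbb Ef_x(S_n)-\mathbb Ef_x(G)|\to0$.

By (C.9) and Lemma 4, the second assertion holds for $\|S_n\|_\infty$. The first assertion and Lemma 4 transfer it to $\mathrm{KS}_n$. ∎

### C.2 Proofs of Corollaries 1 and 2

For Corollary 1, note that $D_t(w)=\varepsilon_t\{e^{iw^\top W_t}-\mathbb E(e^{iw^\top W_t}|Z_t)\}$. As a function of $\theta$, this has Lipschitz constant at most

$$|\varepsilon_t|\{|A_n^\top W_t|+\mathbb E(|A_n^\top W_t|\mid Z_t)\},$$

all of whose moments are bounded. Burkholder's inequality gives $\mathbb E|S_n(A_n\theta)-S_n(A_n\theta')|^r\le C_r|\theta-\theta'|^r$ for every $r\ge2$. Kolmogorov's criterion gives tightness, and Lemma 3 identifies the finite-dimensional limits. Both $S_n(A_n\cdot)$ and $\widehat S_n(A_n\cdot)$ have Lipschitz constants $O_p(n^{C'})$ for some $C'$. Theorem 1 on a grid of mesh $n^{-C'-1}$ shows that they differ by $o_p(1)$ uniformly.

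For Corollary 2, Assumptions 1(i) and 2 hold with $\ell=\lceil\tau^2\rceil$. Since $r_m,r_h\ge n^{-1/2}$, we have $0<\kappa,\kappa'\le1/2$. Then $\bar d/n$ and every term of $R_n$ are bounded by a negative power of $n$, so Assumption 4 holds. ∎

### C.3 Proof of Theorem 2

Replacing $Y_t-\widehat m(Z_t)$ by $\varepsilon_t$, and $\widehat h$ by its neighbor in the list, changes $n^{-1/2}\widehat S_n$ by $O_p(gr_m)$. What remains is

$$\frac1n\sum_{I_1}\varepsilon_te^{i\mu^\top Z_t}U_t-\frac1n\sum_{I_1}\varepsilon_te^{i\mu^\top Z_t}\phi_0'(Z_t)+\frac1k\sum_{I_2}\varepsilon_te^{i\mu^\top Z_t}(\phi_0'-\phi_1')(Z_t).$$

Apply (B.2) with envelope $2|\varepsilon_t|$. The first average equals $\vartheta+O_p(\sqrt{(d+\ell)\lambda/n})$. The other two involve windows of length $q$ and at most $e^V$ functions, each determined before its block begins. Their integrals vanish because $\mathbb E(\varepsilon_t|Z_t)=0$. They are therefore $O_p(\sqrt{(q+\ell)V/k})$. ∎

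### C.4 Proof of Theorem 3

Put $S_0=n^{-1/2}\sum_{t=1}^nu_t$ and $v=\mathbb Eu_t^2$. Let $(G,G_0)$ be centered Gaussian with the covariance of $(D_t,u_t)$. By Lemma 3, the log likelihood ratio converges to $N(-v/2,v)$ along subsequences on which $v$ converges. Le Cam's first lemma makes $\mathbb P_1$ contiguous to $\mathbb P$. The first assertion follows from Theorem 1.

Let $\chi_A$ be a smooth, compactly supported function with values in $[0,1]$, equal to one on $[-A,A]$. For $f=f_x$ or $f=1-f_x$, uniformly in $x$,

$$\begin{aligned}\mathbb E_{\mathbb P_1}f(S_n)&\ge\mathbb E\{f(S_n)e^{S_0-v/2}\chi_A(S_0)\}-o(1)\\&=\mathbb E\{f(G)e^{G_0-v/2}\chi_A(G_0)\}-o(1)\\&\ge\mathbb Ef(G+Q)-\mathbb P(|G_0+v|>A)-o(1).\end{aligned}$$

The three lines use $\mathrm H_{1n}$, Lemma 3 and Gaussian exponential tilting, respectively. Letting $A\to\infty$ gives $\sup_x|\mathbb E_{\mathbb P_1}f_x(S_n)-\mathbb Ef_x(G+Q)|\to0$.

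Tilting and Cauchy–Schwarz also give, for every Borel set $B$,

$$\mathbb P(G+Q\in B)\le e^{v/2}\,\mathbb P(G\in B)^{1/2}.\tag{C.10}$$

So Lemma 4 holds for $G+Q$, and we conclude as in Step 5. ∎

### C.5 Proof of Theorem 4

Let $S_n^*=n^{-1/2}\sum_{t=1}^n\xi_tD_t$. The Gaussian maximal inequality and (C.1) give $\mathbb E^*\|\widehat S_n^*-S_n^*\|_\infty=o_p(1/\lambda)$.

Given the data, $S_n^*$ is Gaussian with covariance $\Sigma_n=n^{-1}\sum_tD_tD_t^\top$. By (B.2), the largest entry of $|\Sigma_n-\Sigma|$ is $O_p(\sqrt{\bar d\lambda/n})$. Take $G$ independent of everything else. Differentiating along $\sqrt s\,S_n^*+\sqrt{1-s}\,G$ and integrating by parts gives

$$\sup_x|\mathbb E^*f_x(S_n^*)-\mathbb Ef_x(G)|\le C\lambda\epsilon^{-2}\max_{i,j}|(\Sigma_n-\Sigma)_{ij}|=o_p(1).$$

Now (C.9) and Lemma 4 prove the first assertion under $\mathrm H_0$. Contiguity extends it to $\mathrm H_{1n}$.

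The distribution function $F_G$ of $\|G\|_\infty$ is continuous, so $p_n^*=1-F_G(\mathrm{KS}_n)+o_p(1)$. Theorem 1 gives the size. Theorem 3 and (C.10) give the local power.

Under the assumptions of Theorem 2 with $\|\vartheta\|_\infty/a_n\to\infty$, we have $a_n\to0$, since $\vartheta$ is bounded. Then $\mathbb E^*\mathrm{KS}_n^*=O_p(g\sqrt\lambda)=O_p(\sqrt n\,a_n)$, while $\mathrm{KS}_n/(\sqrt n\,a_n)\to\infty$ in probability. Markov's inequality gives $p_n^*=o_p(1)$. ∎

### C.6 Proof of Theorem 5

**Part (i).** Let all $X_t,Y_t$ be independent standard normal variables. Take $\mu=q^{-1/2}(1,\dots,1)^\top$ and $\nu=p^{-1/2}(1,\dots,1)^\top$. Write $y_t=\mu^\top Z_t$ and $x_t=\sum_j\nu_jX_{t-j}$. Then $m=0$ and $\phi=e^{-1/2}$. Set $\widehat m(Z_t)=r\sin y_t$.

The real part of the plug-in process minus the oracle process is $rn^{-1/2}\sum_t\zeta_t$, where

$$\zeta_t=\sin^2y_t\,\sin x_t-\sin y_t\cos y_t\,(\cos x_t-e^{-1/2}).$$

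These variables are bounded, centered and $p$-dependent. Their conditional mean given the whole $X$ series is $(\mathbb E\sin^2y_t)\sin x_t$. Also,

$$\operatorname{Cov}(\sin x_t,\sin x_s)=e^{-1}\sinh\{(1-|t-s|/p)_+\}.$$

Hence $\operatorname{Var}(\sum_t\zeta_t)\ge cnp$.

For centered $p$-dependent variables, the Kolmogorov distance of the standardized sum from normality is at most $Cp^2\sum_t\mathbb E|\zeta_t|^3/\operatorname{Var}(\sum_t\zeta_t)^{3/2}$ (Chen and Shao, 2004, Theorem 2.6). Here this is $O(\sqrt{p/n})$. Since $r\sqrt p\to\infty$ and $S_n=O_p(1)$, the plug-in statistic diverges in probability. Its bootstrap version is $O_p(1)$, because each score is bounded by $2(|Y_t|+r)$. So the test rejects with probability tending to one.

If $q=p$, then $b>p$ and $h=\phi$. The recentered and plug-in processes then coincide.

**Part (ii).** Let $Y_t,Y_t'$ be independent standard normal variables and put $X_t=(Y_t+Y_t')/\sqrt2$. Then $\mathrm H_0$ holds with $m=0$. For a large constant integer $N$, put $K=\lfloor n/N\rfloor$ and $\varrho=K/n$. We may assume $3K\le\min(p,n/2)$. Define

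$$J_t=K^{-1/2}\sum_{j=2K+1}^{3K}X_{t-j},\qquad M=\frac1{\sqrt n}\sum_{t=1}^nY_tJ_t,\qquad T=\frac1n\sum_{t=1}^nJ_t^2,\qquad\widetilde T=T-1.$$

We first show that, for $N$ large and all large $n$,

$$\mathbb E(M^2/T)\le1-\varrho/8.\tag{C.11}$$

The relevant covariances are

$$\gamma(j)=\mathbb EJ_tJ_{t+j}=(1-|j|/K)_+,\qquad a(j)=\mathbb EY_tJ_{t+j}=(2K)^{-1/2}\mathbf 1(2K<j\le3K).$$

Write $M$ and $T$ as quadratic forms in a standard Gaussian vector, with symmetric matrices $A$ and $B$. Then $\mathbb EM=0$, $\mathbb EM^2=2\operatorname{tr}A^2=1$, $\operatorname{tr}B=1$ and $\|B\|\le n^{-1}\sum_j\gamma(j)=\varrho$. In particular,

$$v:=\operatorname{Var}T=2n^{-2}\sum_{s,t}\gamma(s-t)^2\le2\varrho.$$

The supports of $a$ and $\gamma$ are disjoint, so Wick's formula gives $\mathbb EM\widetilde T=0$. Every pairing in $\mathbb EM^2\widetilde T$ is nonnegative. Keep only those that join the two $Y$ factors of $M^2$ or its two $J$ factors. This gives

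$$\mathbb EM^2\widetilde T\ge v+\frac2{n^2}\sum_{s,t,t'}\gamma(t-t')a(s-t)a(s-t')\ge v+\varrho/4,$$

because the sum over $t,t'$ is at least $K/4$ for each $s>3K$. The cumulant formula for Gaussian quadratic forms gives

$$\mathbb EM^2\widetilde T^2=v+32\operatorname{tr}(A^2B^2)+16\operatorname{tr}(ABAB)\le v+24\varrho^2.$$

Grouping the times modulo $K$ writes $T$ as a convex combination of normalized chi-squared variables, each with at least $N$ degrees of freedom. Jensen's inequality gives $\mathbb ET^{-2}\le C$. By equivalence of moments for Gaussian quadratic forms, $\mathbb E(M^2|\widetilde T|^3/T)\le C\varrho^{3/2}$, with $C$ independent of $N$. The identity $T^{-1}=1-\widetilde T+\widetilde T^2-\widetilde T^3/T$ now yields

$$\mathbb E(M^2/T)\le1-\varrho/4+24\varrho^2+C\varrho^{3/2}.$$

This proves (C.11). Fix such an $N$.

Take $\mu=0$ and choose $\nu$ so that $U_t(\nu)=e^{i\theta J_t}$. Then $\phi=e^{-\theta^2/2}$, and Assumption 5 holds for each fixed $\theta>0$. Suppose the oracle test had limiting size $\alpha$ for every $\alpha$ and every $\theta>0$. A diagonal argument would give $\theta_n\to0$ along which its $p$-value is asymptotically uniform.

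In $L^2$ we have $(e^{i\theta J_t}-e^{-\theta^2/2})/\theta=iJ_t+O(\theta)$. Moreover, $n^{-1}\sum_tY_t^2J_t^2=T+o_p(1)$ and $1/T=O_p(1)$. Along $\theta_n$, the $p$-value therefore equals $2\Phi(-|M|/\sqrt T)+o_p(1)$, where $\Phi$ is the standard normal distribution function. It would follow that $M^2/T$ converges in law to $\chi_1^2$. Fatou's lemma would then give $\liminf\mathbb E(M^2/T)\ge1$. This contradicts (C.11), since $\varrho\to1/N$. ∎
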